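# A cautious BFGS algorithm with Armijo-type line search that adapts to every order of smoothness of a convex function

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious Broyden-Fletcher-Goldfarb-Shanno (BFGS) algorithm is developed for minimizing a twice continuously differentiable convex function of $n$ variables with a bounded level set. Each iteration consists of an Armijo search, at most two gradient evaluations and $O(n^2)$ further operations. If the $p$th derivative of the objective is $\nu$-Hölder continuous, with $p\ge2$, accuracy $\varepsilon$ is reached in $O(n\log(1/\varepsilon)+\varepsilon^{-1/(p+\nu-1)})$ iterations, without knowledge of $p$, $\nu$ or any problem constant. The second term is the iteration bound of the basic tensor method of order $p$. For convex polynomials of fixed degree the bound is $O(n\log(1/\varepsilon))$, even when the Hessian is singular, and the problem data enter only inside the logarithm. If the Hessian is Lipschitz continuous and the initial matrix is a multiple of the identity that dominates it, the dimension-free bound $O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ also holds. If the Hessian is positive definite at the minimizer and Hölder continuous near it, all safeguards eventually switch off and the convergence is Q-superlinear.

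**Keywords:** unconstrained optimization; Armijo line search; cautious BFGS; global complexity; convex polynomial

## 1 Introduction

We study the problem
$$\min_{x\in R^n} f(x),\tag{1}$$
where $f$ is convex and twice continuously differentiable. Its gradient and Hessian are denoted by $g$ and $G$, and $g_k=g(x_k)$.

The BFGS method keeps a positive definite matrix $B_k$ and moves from $x_k$ along $d_k=-B_k^{-1}g_k$. It then replaces $B_k$ by $U(B_k,s_k,y_k)$, where $s_k$ is a displacement, $y_k$ is the corresponding change of the gradient, and
$$U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{2}$$

An Armijo search is attractive because it needs only function values, but it gives no control of $y_k^Ts_k$. Li and Fukushima [1] therefore made the update cautious, by skipping it when $y_k^Ts_k$ is too small. Wan, Huang and Zheng [2] combined this rule with a modified Armijo-type search and proved that $\liminf\|g_k\|=0$, without convexity, under a boundedness and positivity condition on their curvature estimates.

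Their aim was efficiency, which such a theorem does not measure. The largest gains in their experiments include Powell's singular function (31 iterations against 13,993) and its extended version (42 against 6154). Both are convex quartic polynomials whose Hessian is singular at the solution [3]. This suggests a question. Can a safeguarded BFGS method with an Armijo search be proved fast on all such problems, with a number of iterations polynomial in $n$ and $\log(1/\varepsilon)$?

The results known to us do not answer it. The classical theorems of Powell [4] and of Byrd and Nocedal [5] give no explicit complexity. The explicit bounds in [6, 7] require strong convexity and depend polynomially on the condition number, and those in [8] require strong self-concordance. For general smooth convex functions, Ding, Jin, Yang and Zhou [9] proved an $O(1/\varepsilon)$ bound for BFGS with a Wolfe search. An $O(\varepsilon^{-1/2})$ bound is reported in [10] for objectives $h(Ax)$ that satisfy a growth condition. Jiang and Mokhtari [11] obtained the rate $O(\min\{k^{-2},\sqrt{n\log k}\,k^{-5/2}\})$ for an accelerated proximal extragradient scheme, whose matrices come from online learning instead of (2).

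In this paper, we answer the question affirmatively with a new cautious algorithm. Assume that the initial level set is bounded, and take $B_0=\lambda I$ with any $\lambda>0$. Let $R$ and $L\ge\lambda$ be the radius and the Hessian bound defined in Section 3, and put
$$T(\varepsilon)=n\ln\frac{L^2R^2}{\lambda\varepsilon}.\tag{3}$$
The number of iterations needed to reach $f(x_k)-\min f\le\varepsilon$ satisfies the following bounds.

1. If $f$ is a convex polynomial of fixed degree, it is $O(T(\varepsilon))$.
2. If the $p$th derivative of $f$ is $\nu$-Hölder continuous with constant $M$, where $p\ge2$ and $0<\nu\le1$, it is
$$O\Big(T(\varepsilon)+(MR^{p+\nu}/\varepsilon)^{1/(p+\nu-1)}\Big).$$
3. If the Hessian is $M$-Lipschitz and $\lambda=L$, it is at most of order
$$\sqrt{\big(LR^2+MR^3\ln(LR^2/\varepsilon)\big)/\varepsilon}.$$

The hidden constants depend only on the degree in the first bound and only on $p$ in the second. In the third, the constant is absolute.

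The last term of the second bound is the iteration count of the cubically regularized Newton method [12] and of the basic, non-accelerated tensor methods [13, 14]. Those methods evaluate derivatives up to order $p$. Here the same term is obtained from function values and gradients, for all $p$ at once, at the additive price $T(\varepsilon)$. Up to the logarithm, the order $\varepsilon^{-1/2}$ in the third bound is the best possible for first-order methods in unrestricted dimension [15].

Cutting-plane methods solve every convex problem with about $n\log(1/\varepsilon)$ gradients [15, 16], so the first two bounds do not lower the oracle complexity of (1). Their point is that a BFGS iteration achieves them. For comparison, the ellipsoid method has the same $O(n^2)$ cost per iteration and needs $O(n^2\log(1/\varepsilon))$ iterations.

The ingredients of the algorithm have precedents. Damping of $y_k$ is due to Powell [17], and two-sided damping is studied by Al-Baali and Grandinetti [18]. Secant pairs that extend beyond the accepted step occur in [19, 20]. Multiplying $B_k$ by a scalar goes back to Oren and Luenberger [21]. In the analysis, Lemma 1 adapts the trace-determinant argument of [4, 5], and the quantity $(x_k-x^*)^TB_k(x_k-x^*)$ is the one monitored by the ellipsoid method. The main new step is Lemma 3, which shows that the growth of this quantity under the damped update is controlled by the curvature of $f$ along rays from the minimizer.

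Section 2 describes the line search and the algorithm. Section 3 proves the general complexity theorem, and Section 4 applies it to specific classes of functions. Superlinear convergence is proved in Section 5, and Section 6 concludes.

## 2 Armijo-type line search and new cautious BFGS algorithm

Suppose that $B_k$ is positive definite and $g_k\ne0$. Put
$$d_k=-B_k^{-1}g_k,\qquad h_k=-g_k^Td_k>0.$$
The step size $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x_k+\alpha d_k)\le f(x_k)-\tfrac14\alpha h_k.\tag{4}$$
It exists because $d_k$ is a descent direction.

When the search backtracks, the curvature that caused the rejection may lie beyond the accepted point. We therefore take the secant pair at the nearest rejected point:
$$\tau_k=\min\{1,2\alpha_k\},\qquad s_k=\tau_kd_k,\qquad y_k=g(x_k+s_k)-g_k.\tag{5}$$
Note that $B_ks_k=-\tau_kg_k$ and $s_k^TB_ks_k=\tau_k^2h_k$.

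The update is cautious in the sense that one pair may change the determinant by a factor of at most four. Let
$$r_k=\frac{y_k^Ts_k}{s_k^TB_ks_k},\qquad \xi_k=\min\big\{4,\max\{\tfrac14,r_k\}\big\},\qquad
\theta_k=\begin{cases}1,&\text{if }\xi_k=r_k,\\[1mm] \dfrac{\xi_k-1}{r_k-1},&\text{otherwise,}\end{cases}\tag{6}$$
and define
$$z_k=\theta_ky_k+(1-\theta_k)B_ks_k,\qquad \bar B_{k+1}=U(B_k,s_k,z_k).\tag{7}$$

Finally, the matrix is shrunk slightly whenever the gradient lags behind a fixed geometric schedule. With $\gamma=1/(40n)$, set
$$B_{k+1}=\exp(-\gamma_k)\,\bar B_{k+1},\qquad
\gamma_k=\begin{cases}\gamma,&\text{if }\|g_k\|>\exp(-\gamma k)\|g_0\|,\\ 0,&\text{otherwise.}\end{cases}\tag{8}$$

The next proposition shows that these rules are well defined. We have $y_k=\bar G_ks_k$, where $\bar G_k=\int_0^1G(x_k+ts_k)\,dt$ is positive semidefinite. Hence $y_k^Ts_k\ge0$, with equality only if $y_k=0$. In that case, quotients with denominator $y_k^Ts_k$ are read as zero.

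**Proposition 1** *The matrix $\bar B_{k+1}$ is positive definite, and $\det\bar B_{k+1}=\xi_k\det B_k$. If $\alpha_k<1$, then $r_k>3/(4\tau_k)$. Moreover,*
$$0<\theta_k\le\min\{1,6\tau_k\},\qquad \theta_k\,y_k^Ts_k\le4\tau_k^2h_k,\tag{9}$$
*and*
$$\frac{z_kz_k^T}{z_k^Ts_k}\preceq\theta_k\frac{y_ky_k^T}{y_k^Ts_k}+(1-\theta_k)\frac{g_kg_k^T}{h_k},\tag{10}$$
$$\frac{z_kz_k^T}{z_k^Ts_k}\preceq2\theta_k\frac{y_ky_k^T}{y_k^Ts_k}+\frac12\,\frac{g_kg_k^T}{h_k}.\tag{11}$$

*Proof* We omit the index $k$. By (6), $0<\theta\le1$ and $\xi=\theta r+1-\theta$. Thus
$$z^Ts=\theta\,y^Ts+(1-\theta)\tau^2h=\xi\tau^2h>0.$$
Positive definiteness and the determinant formula are now the standard properties of (2). The same identity gives the second inequality of (9), that is, $\theta r\le4$.

If $\alpha<1$, the step size $\tau$ violates (4). By convexity,
$$g(x+s)^Ts\ge f(x+s)-f(x)>-\tfrac14\tau h.$$
Hence $y^Ts>\frac34\tau h$, so $r>3/(4\tau)$ and $\theta\le4/r<6\tau$. If $\alpha=1$, then $\theta\le1=\tau$. This proves (9).

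For any vector $v$, we have $z^Tv=\theta\,y^Tv-(1-\theta)\tau\,g^Tv$. The Cauchy-Schwarz inequality gives
$$(z^Tv)^2\le\big(\theta\,y^Ts+(1-\theta)\tau^2h\big)\Big(\theta\frac{(y^Tv)^2}{y^Ts}+(1-\theta)\frac{(g^Tv)^2}{h}\Big),$$
which is (10). Using instead $(A+A')^2\le2A^2+2A'^2$ and $z^Ts\ge\theta y^Ts$, we get
$$\frac{(z^Tv)^2}{z^Ts}\le2\theta\frac{(y^Tv)^2}{y^Ts}+\frac{2(1-\theta)^2}{\xi}\,\frac{(g^Tv)^2}{h}.$$
The coefficient $2(1-\theta)^2/\xi$ is at most $\frac12$. This is clear if $\theta=1$ or $\xi=4$. In the remaining case, $0\le r<\frac14$, we have $\xi=\frac14$ and $\theta\ge\frac34$. This proves (11). □

**Algorithm 1** (Cautious BFGS algorithm)

Step 1. Choose $x_0\in R^n$ and $\lambda>0$. Set $B_0=\lambda I$ and $k:=0$.

Step 2. If $g_k=0$, stop. Otherwise, compute $d_k=-B_k^{-1}g_k$.

Step 3. Find $\alpha_k$ by (4), and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Compute $s_k$ and $y_k$ by (5), and $B_{k+1}$ by (6)-(8). Set $k:=k+1$ and go to Step 2.

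**Remark 1** Since $B_ks_k=-\tau_kg_k$, it suffices to store $B_k^{-1}$, which is updated in $O(n^2)$ operations by the usual inverse formula. An iteration needs one new gradient if $\alpha_k=1$ and two otherwise. When $\alpha_k=\theta_k=1$ and $\gamma_k=0$, it is a classical BFGS iteration.

## 3 Global complexity

The following assumption is in force in the rest of the paper.

**Assumption 1** The function $f$ is convex and twice continuously differentiable on $R^n$. The level set $\{x: f(x)\le f(x_0)\}$ is bounded, and $x_0$ is not a minimizer.

Fix a minimizer $x^*$, and write
$$\delta_k=f(x_k)-f(x^*),\qquad \Delta_k=\delta_k-\delta_{k+1}.$$
By (4) and (5),
$$\Delta_k\ge\tfrac14\alpha_kh_k\ge\tfrac18\tau_k^2h_k.\tag{12}$$

For $0<u\le\delta_0$, let
$$\Omega_u=\{x:f(x)\le f(x^*)+u\},\qquad N_u=\{2x-x':x,x'\in\Omega_u\}.$$
The set $N_u$ is compact and convex, and it contains $\Omega_u$. The point $x_k+s_k$ is either $x_{k+1}$ or $2x_{k+1}-x_k$, so the segment $[x_k,x_k+s_k]$ lies in $N_{\delta_k}$. Put $N=N_{\delta_0}$ and
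$$R=\max_{x\in N}\|x-x^*\|,\qquad L=\max\Big\{\lambda,\ \max_{x\in N}\|G(x)\|\Big\}.$$
Thus $R$ is at most three times the radius of the initial level set about $x^*$. We also have $\delta_0\le LR^2/2$ and $\|g_0\|\le LR$.

Smoothness will enter through the slope and the curvature of $f$ along rays from $x^*$:
$$\phi(x)=g(x)^T(x-x^*),\qquad \omega(x)=(x-x^*)^TG(x)(x-x^*).$$
By convexity, $\phi(x)\ge f(x)-f(x^*)\ge0$.

**Definition 1** A function $a:(0,\delta_0]\to[1,\infty)$ is a *radial modulus* of $f$ if $ua(u)$ is nondecreasing, $a(u)/u$ is nonincreasing, and
$$\omega(x)\le a(u)\big(\phi(x)+u\big)\qquad\text{for all }u\in(0,\delta_0]\text{ and }x\in N_u.\tag{13}$$

The function $LR^2/u$ is always a radial modulus, and the minimum of two radial moduli is again one. Much smaller moduli are given in Section 4. The algorithm does not use $a$.

Three lemmas precede the main theorem. Iteration $k$ is called *long* if $\alpha_k\ge\frac18$. By (12),
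$$h_k\le32\Delta_k\qquad\text{for every long iteration.}\tag{14}$$

**Lemma 1** *If $K'$ of the first $K$ iterations are long, then $K\le8K'+3n\ln(L/\lambda)$.*

*Proof* Let $\psi(B)=\operatorname{tr}(B/L)-n-\ln\det(B/L)$. This is nonnegative for positive definite $B$, and $\psi(B_0)\le n\ln(L/\lambda)$.

Since $0\preceq\bar G_k\preceq LI$, we have $\|y_k\|^2\le L\,y_k^Ts_k$. Also, $B_ks_ks_k^TB_k/s_k^TB_ks_k=g_kg_k^T/h_k$. It follows from (10) that $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L$. Moreover,
$$\ln\det B_{k+1}=\ln\det B_k+\ln\xi_k-n\gamma_k.$$
Therefore
$$\psi(B_{k+1})\le\psi(B_k)+\tfrac{41}{40}-\ln\xi_k.\tag{15}$$

If iteration $k$ is not long, then $\tau_k\le\frac18$. Proposition 1 gives $r_k>6$, so $\xi_k=4$. In every iteration, $\xi_k\ge\frac14$. Summing (15), we obtain
$$(K-2K')\ln4\le n\ln(L/\lambda)+\tfrac{41}{40}K.$$
The claim follows from $\ln4-\frac{41}{40}>0.36$ and $2\ln4<2.78$. □

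**Remark 2** By (15), $\psi(B_k)\le n\ln(L/\lambda)+3k$. If $\alpha_k<1$, then
$$3/(8\alpha_k)<r_k\le L/\lambda_{\min}(B_k)\le\exp(\psi(B_k)+1).$$
By convexity, the step sizes satisfying (4) form an interval with left end $0$. Hence the integer $\log_2(1/\alpha_k)$ can be found by doubling and bisection, using $O(\log(2+k+n\ln(L/\lambda)))$ function values.

From now on, $a$ is a radial modulus. We write
$$a_k=a(\delta_k),\qquad \phi_k=\phi(x_k),\qquad v_k=x_k-x^*,\qquad W_k=v_k^TB_kv_k.$$

**Lemma 2** *In every iteration,*
$$\frac{(y_k^Tv_{k+1})^2}{y_k^Ts_k}\le8a_k\phi_k+8a_k^2\,y_k^Ts_k.\tag{16}$$

*Proof* Let $m=y_k^Ts_k$. We may suppose that $m>0$. For $t\in[0,1]$, put
$$x(t)=x_k+ts_k,\qquad v(t)=x(t)-x^*,\qquad G_t=G(x(t)),$$
and let $\bar\omega=\max_t\omega(x(t))$. Since $G_t\succeq0$ and $\int_0^1s_k^TG_ts_k\,dt=m$, the Cauchy-Schwarz inequality gives
$$\int_0^1|s_k^TG_tv(t)|\,dt\le\sqrt{m\bar\omega}.\tag{17}$$

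The derivative of $\phi(x(t))$ is $s_k^TG_tv(t)+g(x(t))^Ts_k$. By convexity, $g(x(t))^Ts_k\le g_k^Ts_k+m\le m$. Hence
$$\phi(x(t))\le\phi_k+\sqrt{m\bar\omega}+m.$$
Apply (13) with $u=\delta_k$, and use $\delta_k\le\phi_k$. This yields
$$\bar\omega\le a_k\big(2\phi_k+\sqrt{m\bar\omega}+m\big)\le2a_k\phi_k+\tfrac12\bar\omega+\tfrac12a_k^2m+a_km.$$
As $a_k\ge1$, it follows that
$$\bar\omega\le4a_k\phi_k+3a_k^2m.\tag{18}$$

Finally, $v_{k+1}=v(t)+(t_0-t)s_k$, where $t_0=\alpha_k/\tau_k\in\{\frac12,1\}$. By (17),
$$|y_k^Tv_{k+1}|=\Big|\int_0^1s_k^TG_tv_{k+1}\,dt\Big|\le\sqrt{m\bar\omega}+m.$$
The left-hand side of (16) is therefore at most $2\bar\omega+2m$, and (18) completes the proof. □

**Lemma 3** *With $c_0=10^5$, every iteration satisfies*
$$\exp(\gamma_k)\,W_{k+1}\le W_k-\frac{\delta_k^2}{4h_k}+c_0a_k^2\Delta_k.\tag{19}$$

*Proof* The left-hand side equals $v_{k+1}^T\bar B_{k+1}v_{k+1}$. The matrix $B_k-g_kg_k^T/h_k$ annihilates $d_k$, and $v_{k+1}=v_k+\alpha_kd_k$. Hence
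$$v_{k+1}^T\Big(B_k-\frac{g_kg_k^T}{h_k}\Big)v_{k+1}=W_k-\frac{\phi_k^2}{h_k}.$$
Next, since $\phi_k\ge0$ and $\alpha_k\le\tau_k$,
$$(g_k^Tv_{k+1})^2=(\phi_k-\alpha_kh_k)^2\le\phi_k^2+\tau_k^2h_k^2.$$
Combining these relations with (11) and (16), we get
$$\exp(\gamma_k)W_{k+1}\le W_k-\frac{\phi_k^2}{2h_k}+\tfrac12\tau_k^2h_k+16\theta_ka_k\phi_k+16a_k^2\theta_k\,y_k^Ts_k.$$

By (9), the last term is at most $64a_k^2\tau_k^2h_k$. The bound $\theta_k\le6\tau_k$ allows the preceding term to be absorbed, however short the step is:
$$16\theta_ka_k\phi_k\le\frac{\phi_k^2}{4h_k}+256\,\theta_k^2a_k^2h_k\le\frac{\phi_k^2}{4h_k}+9216\,a_k^2\tau_k^2h_k.$$
Consequently,
$$\exp(\gamma_k)W_{k+1}\le W_k-\frac{\phi_k^2}{4h_k}+9281\,a_k^2\tau_k^2h_k.$$
Now (19) follows from $\phi_k\ge\delta_k$ and (12). □

For $0<\varepsilon<\delta_0$, let $k_\varepsilon$ be the first index $k$ with $\delta_k\le\varepsilon$. The letter $C$ denotes absolute constants.

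**Theorem 1** *Let Assumption 1 hold, and let $a$ be any radial modulus of $f$. With $T(\varepsilon)$ defined by (3), Algorithm 1 satisfies both*
$$k_\varepsilon\le C\left[T(\varepsilon)+\int_\varepsilon^{\delta_0}\frac{a(u)}{u}\,du\right]\tag{20}$$
*and*
$$k_\varepsilon\le C\left[n\ln\frac L\lambda+\frac1{\sqrt\varepsilon}\Big(LR^2+\int_\varepsilon^{\delta_0}a(u)^2\,du\Big)^{1/2}\right].\tag{21}$$

*Proof* Put $S=LR^2$. Then $W_0\le S$ and $S/\varepsilon>2$. Replacing $a(u)$ by $\min\{a(u),S/u\}$, we may suppose that $\delta_0a_0\le S$.

Let $K$ be any index with $\delta_K>\varepsilon$, and let $\mathcal L$ be the set of long iterations $k<K$. By Lemma 1, it suffices to bound $|\mathcal L|$ by the right-hand sides of (20) and (21).

For $u\in[\delta_{k+1},\delta_k]$, we have $a(u)\ge a_ku/\delta_k$. Hence, with $t_k=a_k\Delta_k/\delta_k$,
$$\sum_{k<K}t_k\le J:=\int_\varepsilon^{\delta_0}\frac{a(u)}u\,du,\qquad \sum_{k<K}a_k^2\Delta_k\le3\int_\varepsilon^{\delta_0}a(u)^2\,du.\tag{22}$$

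We first prove (21). Sum (19) over $k<K$, and use $\gamma_k\ge0$, $W_k\ge0$, (14) and (22). This gives
$$\sum_{k\in\mathcal L}\frac{\delta_k^2}{\Delta_k}\le128\Big(S+3c_0\int_\varepsilon^{\delta_0}a(u)^2\,du\Big).$$
On the other hand,
$$\sum_{k<K}\frac{\Delta_k}{\delta_k^2}\le\sum_{k<K}\Big(\frac1{\delta_{k+1}}-\frac1{\delta_k}\Big)\le\frac1\varepsilon.$$
By the Cauchy-Schwarz inequality, $|\mathcal L|^2$ is at most the product of these two bounds. This proves (21).

To prove (20), we sum (19) with increasing weights. The numbers $\bar w_k=1/(\delta_ka_k)$ are nondecreasing in $k$, and they are less than $1/\varepsilon$ for $k\le K$. Define
$$w_0=1/S,\qquad w_{k+1}=\min\{\exp(\gamma_k)w_k,\ \bar w_{k+1}\}.$$
By induction, $w_k\le\bar w_k$ and $w_k$ is nondecreasing. Multiplying (19) by $w_k$, we obtain
$$w_{k+1}W_{k+1}\le w_kW_k-\frac{w_k\delta_k^2}{4h_k}+c_0t_k.$$
Since $w_0W_0\le1$, summation gives
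$$\sum_{k<K}\frac{w_k\delta_k^2}{4h_k}\le1+c_0J.\tag{23}$$

Let $I_1=\{k\in\mathcal L:w_k=\bar w_k\}$. By (14), the term of (23) with index $k\in I_1$ is at least $1/(128t_k)$. Therefore
$$|I_1|^2\le\Big(\sum_{k\in I_1}t_k\Big)\Big(\sum_{k\in I_1}\frac1{t_k}\Big)\le128J(1+c_0J).\tag{24}$$

Every other index $k\in\mathcal L$ with $k\ge1$ satisfies $w_k=\exp(\gamma_{k-1})w_{k-1}$. There are two cases.

*Case 1: $\gamma_{k-1}=\gamma$.* The weights are nondecreasing and stay between $1/S$ and $1/\varepsilon$. Hence there are at most $\gamma^{-1}\ln(S/\varepsilon)$ such indices.

*Case 2: $\gamma_{k-1}=0$.* By convexity and (8),
$$\varepsilon<\delta_{k-1}\le R\|g_{k-1}\|\le S\exp(-\gamma(k-1)).$$
Hence there are at most $1+\gamma^{-1}\ln(S/\varepsilon)$ such indices.

Together with (24), this shows that
$$|\mathcal L|\le2+80n\ln(S/\varepsilon)+C(1+J).$$
Since $T(\varepsilon)=n\ln(L/\lambda)+n\ln(S/\varepsilon)$, the bound (20) follows. □

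The trivial modulus $LR^2/u$ in (21) gives $k_\varepsilon\le C(n\ln(L/\lambda)+LR^2/\varepsilon)$. In particular, $f(x_k)\to f(x^*)$ under Assumption 1 alone.

## 4 Complexity for specific classes of functions

We say that $f$ is *$(p,\nu,M)$-smooth*, where $p\ge2$ is an integer and $0<\nu\le1$, if it is $p$ times continuously differentiable and
$$\|D^pf(x)-D^pf(x')\|\le M\|x-x'\|^\nu\qquad\text{for all }x,x'\in N.$$
The norm on the left is the operator norm of multilinear forms.

We use Markov's inequality [22]: if a polynomial $P$ of degree at most $d$ satisfies $|P|\le A$ on an interval of length $\ell$, then $|P'|\le2d^2A/\ell$ on that interval.

**Lemma 4** *In each of the following cases, the given function $a$ is a radial modulus.*

1. *$f$ is $(p,\nu,M)$-smooth, and $a(u)=(p-1)^2\max\{1,(2MR^{p+\nu}/u)^{1/\kappa}\}$, where $\kappa=p+\nu-1$.*
2. *$f$ is a polynomial of degree $p$, and $a(u)=(p-1)^2$.*
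3. *$f(x)=\sum_i|c_i^Tx-b_i|^p$ with real $p\ge2$, and $a(u)=2(p-1)$.*
4. *$f$ is three times continuously differentiable with $|D^3f(x)[v,v,v]|\le M\|v\|\,v^TG(x)v$ for all $x\in N$ and all $v$, and $a(u)=1+MR$.*
5. *$f$ is $\mu$-strongly convex and $(2,1,M)$-smooth, and $a(u)=1+13(M^2u/\mu^3)^{1/4}$.*

*Proof* The monotonicity requirements are clear, so only (13) must be checked. Fix $x\in N_u$, put $v=x-x^*$, and let $\chi(t)=g(x^*+tv)^Tv$. On $[0,1]$, the function $\chi$ is nondecreasing from $0$ to $\phi(x)$, and $\chi'(1)=\omega(x)$.

*Cases 1 and 2.* Let $\Lambda=MR^{p+\nu}$. The derivative $\chi^{(p-1)}$ is $\nu$-Hölder continuous with constant $\Lambda$. Let $P$ be the Taylor polynomial of $\chi$ of degree $p-1$ at $t=1$. For $0<\ell\le1$, we have $|\chi-P|\le\Lambda\ell^\kappa$ on $[1-\ell,1]$. Hence on this interval
$$|P-\tfrac12\phi(x)|\le\tfrac12\phi(x)+\Lambda\ell^\kappa.$$
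Markov's inequality yields
$$\omega(x)=P'(1)\le\frac{(p-1)^2}{\ell}\big(\phi(x)+2\Lambda\ell^\kappa\big).$$
Choosing $\ell=\min\{1,(u/2\Lambda)^{1/\kappa}\}$ proves case 1. For a polynomial, $\Lambda=0$ and we take $\ell=1$.

*Case 3.* Let $\pi(t)=|t|^p$. We claim that for all real $t$ and $t'$,
$$\pi''(t)(t-t')^2\le2(p-1)\big(\pi'(t)-\pi'(t')\big)(t-t').$$
By homogeneity and continuity, it suffices to take $t=1$. The claim then says that
$$\frac{1-t'|t'|^{p-2}}{1-t'}\ge\frac12\qquad\text{for }t'\ne1.$$
This quotient is at least $1$ if $t'\ge0$ or $t'\le-1$, and at least $\frac12$ if $-1<t'<0$. Now take $t=c_i^Tx-b_i$ and $t'=c_i^Tx^*-b_i$, sum over $i$, and use $g(x^*)=0$. The result is $\omega(x)\le2(p-1)\phi(x)$.

*Case 4.* Here $|\chi''|\le MR\chi'$, so $\chi'(t)\ge\omega(x)\exp(-MR(1-t))$. Integration over $[0,1]$ gives $\phi(x)\ge\omega(x)/(1+MR)$.

*Case 5.* For $x\in N_u$, we have $\|v\|\le3\sqrt{2u/\mu}$. The argument of case 1 applies with this number in place of $R$, and $2(3\sqrt2)^3<13^2$. □

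**Theorem 2** *Let Assumption 1 hold, let $\lambda>0$ be arbitrary, and put $E=\ln(\delta_0/\varepsilon)$. In the five cases of Lemma 4, Algorithm 1 satisfies, respectively,*

1. $k_\varepsilon\le C\big[T(\varepsilon)+p^2E+p^3(MR^{p+\nu}/\varepsilon)^{1/(p+\nu-1)}\big]$;
2. $k_\varepsilon\le C\big[T(\varepsilon)+p^2E\big]$;
3. $k_\varepsilon\le C\big[T(\varepsilon)+pE\big]$;
4. $k_\varepsilon\le C\big[T(\varepsilon)+MR\,E\big]$;
5. $k_\varepsilon\le C\big[T(\varepsilon)+(M^2\delta_0/\mu^3)^{1/4}\big]$.

*Proof* Insert the moduli of Lemma 4 in (20), and note that $E\le T(\varepsilon)$. In case 1, use
$$\int_\varepsilon^\infty u^{-1-1/\kappa}\,du=\kappa\,\varepsilon^{-1/\kappa},\qquad 1<\kappa\le p.$$
In case 5, use $\int_0^{\delta_0}u^{-3/4}\,du=4\delta_0^{1/4}$. □

**Remark 3** Case 1 gives $\delta_k=O(k^{-(p+\nu-1)})$. For an infinitely differentiable $f$, the error therefore decreases faster than every power of $k$. Case 2 answers the question of Section 1, and it covers both versions of Powell's singular function. Case 4 includes logistic regression with a bounded level set, and its term $MR\,E$ has the form known for the gradient-regularized Newton method [23]. In case 5, we have $R^2\le18\delta_0/\mu$, so $L$ enters only through the logarithm in $T(\varepsilon)$.

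The second estimate of Theorem 1 is useful when $n$ is large.

**Theorem 3** *Let Assumption 1 hold, and let $f$ be $(p,\nu,M)$-smooth. Suppose that $\lambda\ge\max_{x\in N}\|G(x)\|$, so that $L=\lambda$. Then Algorithm 1 satisfies the following bounds in every dimension.*

1. *If $p=2$ and $\nu=1$, then*
$$k_\varepsilon\le C\sqrt{\frac{LR^2+MR^3\ln(\delta_0/\varepsilon)}{\varepsilon}}.$$
2. *If $p=2$ and $\nu<1$, then*
$$k_\varepsilon\le C\left[\sqrt{\frac{LR^2}{\varepsilon}}+\frac{1}{\sqrt{1-\nu}}\Big(\frac{MR^{2+\nu}}{\varepsilon}\Big)^{1/(1+\nu)}\right].$$
3. *If $p\ge3$, then, with a constant $C_{p,\nu}$ depending only on $p$ and $\nu$,*
$$k_\varepsilon\le C_{p,\nu}\sqrt{\frac{LR^2+MR^{p+\nu}}{\varepsilon}}.$$

*Proof* The first term in (21) vanishes. With $\Lambda=MR^{p+\nu}$, Lemma 4 gives
$$a(u)^2\le(p-1)^4\big(1+(2\Lambda/u)^{2/\kappa}\big).$$
The constant term contributes at most $(p-1)^4LR^2$ to the integral in (21). The integral of $(2\Lambda/u)^{2/\kappa}$ over $[\varepsilon,\delta_0]$ is bounded by
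$$2\Lambda\ln\frac{\delta_0}{\varepsilon}\quad\text{if }\kappa=2,\qquad
\frac{\kappa\,\varepsilon}{2-\kappa}\Big(\frac{2\Lambda}{\varepsilon}\Big)^{2/\kappa}\quad\text{if }\kappa<2,\qquad
\frac{\kappa(2\Lambda+\delta_0)}{\kappa-2}\quad\text{if }\kappa>2.$$
These are the three cases of the theorem, in order. □

## 5 Superlinear convergence

We now show that the safeguards preserve the local behavior of BFGS.

**Theorem 4** *Let Assumption 1 hold. Suppose that $G(x^*)$ is positive definite, that $G$ is Hölder continuous near $x^*$, and that Algorithm 1 does not stop. Then $\alpha_k=\theta_k=1$ and $\gamma_k=0$ for all large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof* There is a $c>0$ such that $\phi(x)\ge f(x)-f(x^*)\ge c\|x-x^*\|^2$ on the compact set $N$. Hence $f$ has a constant radial modulus. By (20), $\delta_k$ tends to zero at a geometric rate, and so does the diameter of $N_{\delta_k}$.

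Make a linear change of variables so that $G(x^*)=I$. Formulas (4)-(7) are invariant under this change, and we keep the original sequence $\gamma_k$. By Hölder continuity, the numbers $\eta_k=\max_{x\in N_{\delta_k}}\|G(x)-I\|$ are summable. In the new variables, put
$$q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2},\qquad b_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}\ge q_k,\qquad D_k=b_k-1-\ln q_k\ge0.$$
Then $r_kq_k=1+O(\eta_k)$ and $\|y_k\|^2/y_k^Ts_k\le1+\eta_k$. Let $\Psi(B)=\operatorname{tr}B-n-\ln\det B\ge0$. By (10),
$$\Psi(B_{k+1})-\Psi(B_k)\le n\gamma_k+\eta_k+\theta_k(1-b_k)-\ln\xi_k.\tag{25}$$

We estimate the sum of the last two terms for large $k$. If $r_k>4$, it is at most $1-\ln4<-\frac1{20}$. If $r_k\le4$, concavity of the logarithm gives $\ln\xi_k\ge\theta_k\ln r_k$, so the sum is at most $-\theta_kD_k+O(\eta_k)$. In this case either $\theta_k=1$, or $r_k<\frac14$. The latter implies $\theta_k\ge\frac34$, $q_k>3.9$ and $D_k>1$.

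Summing (25), we conclude that there is a constant $C_1$ such that, for all $k$,
$$\sum_{j<k}\min\{D_j,\tfrac1{20}\}\le C_1+n\sum_{j<k}\gamma_j\le C_1+\frac k{40}.\tag{26}$$
Thus at least $k/2-20C_1$ of the indices $j<k$ satisfy $D_j<\frac1{20}$.

Consider such an index $j$, and suppose it is large. Since
$$D_j=(b_j-q_j)+(q_j-1-\ln q_j),$$
we have $0.7\le q_j\le1.4$ and $b_j-q_j\le\frac1{20}$. Hence $r_j\in[\frac14,4]$ and $\theta_j=1$. Moreover, $\|g_j\|^2=q_jb_j\|d_j\|^2$, so $d_j=O(\|v_j\|)$. By Taylor's formula,
$$f(x_j+d_j)-f(x_j)=-h_j\Big(1-\frac{1+o(1)}{2q_j}\Big)\le-\tfrac14h_j.$$
Therefore $\alpha_j=1$.

Since $g_j=v_j+o(\|v_j\|)$, we have $v_{j+1}=g_j+d_j+o(\|v_j\|)$. Also,
$$\frac{\|g_j+d_j\|^2}{\|g_j\|^2}=\frac{q_jb_j-2q_j+1}{q_jb_j}\le\Big(1-\frac1{q_j}\Big)^2+\frac{b_j-q_j}{q_j}<0.26.\tag{27}$$
As $\delta_j=\frac12\|v_j\|^2(1+o(1))$, it follows that $\delta_{j+1}\le\exp(-1)\,\delta_j$.

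The sequence $\delta_k$ is decreasing, so $\delta_k=O(\exp(-k/2))$. Hence $\|g_k\|=O(\exp(-k/4))$, also in the original variables. Because $\gamma\le\frac1{40}$, rule (8) gives $\gamma_k=0$ for all large $k$.

The first inequality of (26) now implies that $D_k\to0$. Therefore $\alpha_k=\theta_k=1$ for all large $k$, and $q_k,b_k\to1$. The quotient in (27) then tends to zero, and so $\|v_{k+1}\|/\|v_k\|\to0$. □

## 6 Conclusions

We have developed a cautious BFGS algorithm with an Armijo-type search and bounded its complexity for convex functions with a bounded level set. Up to an additive term of order $n\log(1/\varepsilon)$, it matches the iteration bound of the basic tensor method of every order. On convex polynomials of fixed degree, it needs $O(n\log(1/\varepsilon))$ iterations. With a Lipschitz Hessian and a sufficiently large initial matrix, it attains the optimal dimension-free first-order rate up to a logarithmic factor. Under the local assumptions of Theorem 4, it ends as the classical, superlinearly convergent method.

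These results concern Algorithm 1 in exact arithmetic. They make no claim about the unmodified BFGS method or the algorithm of [2], and, unlike the convergence theorems of [1, 2], they require convexity. The absolute constants have not been optimized, and no numerical experiments are reported. We do not know whether the logarithm in Theorem 3(1) can be removed, or whether the exponent in Theorem 2(1) is sharp for this algorithm.
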